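# Stable Prediction-Powered Linear Regression: A Sharp Trade-off Between Pseudo-Label Sensitivity and Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered model averaging is meant to match the best combination of its candidates while avoiding the sensitivity of model selection to small changes in the pseudo-labels. Xu, Yan and Zhang (2026) established the first property for their PUMA estimator. We determine how far the second can be added to it. Call an estimator $\Lambda$-stable if it amplifies perturbations of the pseudo-labels by at most a factor $\Lambda$. For in-sample prediction with Gaussian errors of known variance $\sigma^2$, $q$ covariates and $M$ candidates that include least squares, the worst-case price of stability has order $\sigma^2q\min(1,\Lambda^{-2}\log M)$, up to a remainder of order $\sigma^2\sqrt{Mq}$ for well-conditioned designs. For out-of-sample excess risk, we study a Gaussian linear model of unrestricted dimension with a known covariate law, one working model and $S$ linear algorithms. In large samples, the least amplification compatible with a finite worst-case ratio to the oracle risk has order $\sqrt{\log S}/\log\log S$. Above a constant multiple of this threshold, the best ratio is $\exp\{\Theta(\min(\zeta,\zeta^2))\}$, where $\zeta=\sqrt{\log S}/\Lambda$. The lower bounds cover all estimators, and explicit weighted averages attain them.

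## 1 Introduction

Empirical studies often combine a small labeled sample with many observations labeled by machine learning (ML) algorithms. These pseudo-labels change whenever an algorithm is retrained, compressed or updated. An interpretable regression built on them should not react to such changes much more strongly than the pseudo-labels themselves do.

Xu, Yan and Zhang (2026) proposed Prediction-powered Unified Model Averaging (PUMA). It uses a Mallows criterion to average prediction-powered linear regressions over working models, tuning parameters and ML algorithms. One of their motivations is that selecting a single model can be unstable under slight changes in the pseudo-labels. Their theorems establish asymptotic optimality but give no stability guarantee. This raises three questions.

- **Compatibility:** Can asymptotic optimality be strengthened to include bounded sensitivity to the pseudo-labels, for PUMA or for any other estimator?
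- **Number of algorithms:** How must the sensitivity grow as more algorithms are considered?
- **Weaker goals:** How much stability is gained by asking only for a finite multiple of the oracle risk?

We answer these questions up to universal constants in two Gaussian settings.

### 1.1 Related Work

**Prediction-powered inference:** The candidate estimators come from Angelopoulos et al. (2023a,b). Mani et al. (2025) computed the finite-sample cost of tuning them for mean estimation. Shan et al. (2025) and Cowen-Breen et al. (2026) combined several algorithms, and the former showed that their estimator exploits a perfect algorithm without knowing which one it is. Theorem 2 shows that this kind of adaptivity alone forces sensitivity to grow with the number of algorithms.

**Model averaging:** Mallows averaging is due to Hansen (2007). Optimal aggregation rates without a stability constraint were obtained by Tsybakov (2003) and, for affine estimators, by Peng (2026). Entropy penalties on the weights are well established (Koltchinskii, 2009), as is their stabilizing effect (Bousquet and Elisseeff, 2002). Our recursion over penalty levels resembles the method of multipliers (Hestenes, 1969).

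**Stability:** Breiman (1996) advocated averaging as a remedy for unstable selection, and Barber and Samworth (2026) study stability through ensembling. Two works are closest to ours.

Chakraborty, Luo and Barber (2026) treat stability as a constraint in minimax estimation, a viewpoint we adopt. They perturb one observation, whereas we keep the sample fixed and perturb the algorithms.

Epasto et al. (2020) give optimal approximation–smoothness trade-offs for soft-max weights, and show that a multiplicative guarantee rules out Lipschitz weights. Such bounds do not carry over to a fitted regression, because very different weights can give the same fit. Indeed, Theorem 3 combines a multiplicative guarantee with a stable fit.

Our lower bounds borrow the hypercube device of Assouad (1983) and the idea of averaging derivatives of a Lipschitz map, familiar from Lindenstrauss (1964). To our knowledge, the trade-offs below have not been determined before.

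### 1.2 Our Contributions

- For fixed designs with Gaussian errors, we prove that no estimator with bounded amplification is uniformly asymptotically optimal in-sample. The amplification of PUMA can grow at least as fast as $q^{1/4}$. An entropy-penalized Mallows criterion attains the best trade-off, up to a remainder that is negligible as $q\to\infty$.
- In the Gaussian random-design model, we prove that recovering the coefficients whenever one of $S$ algorithms is perfect requires amplification of order $\sqrt{\log S}/\log\log S$. The proof constructs algorithms whose errors occupy many scales.
- In the same model, we determine the logarithm of the best asymptotic risk ratio, up to constants, at every amplification above a multiple of this threshold. It is attained by averaging over geometrically spaced penalty levels.

### 1.3 Organization

Section 2 defines the candidates, the stability requirement and the weights. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

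## 2 Methodology

### 2.1 Framework and Objective

We observe labeled data $(X_i,Y_i)\in\mathbb R^q\times\mathbb R$, $i=1,\dots,n$, stacked as $(\mathbf X,\mathbf Y)$. We also observe $N$ unlabeled covariate vectors, stacked as $\widetilde{\mathbf X}$. A *library* $f=(f_1,\dots,f_S)$ consists of $S$ prediction functions.

An *estimator* $T(f)$ is any measurable function of the data and the library. It need not be a weighted average. When comparing $T(f)$ with $T(f')$, we use the same data in both.

Our objective is to find the smallest risk attainable when $T(f)-T(f')$ must be small for nearby libraries.

### 2.2 Candidate Strategies and Estimation

As in Xu, Yan and Zhang (2026), candidate $m\in\{1,\dots,M\}$ specifies a subset of the covariates, a tuning parameter $\lambda_m\in[0,1]$ and an algorithm $s_m$. Write $\mathbf X_m,\widetilde{\mathbf X}_m$ for the corresponding design matrices. The PPI++ estimator is
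$$
\widehat\theta_m=\Psi_m^{-1}\Big\{\mathbf X_m^{\rm T}\mathbf Y+\lambda_m\frac nN\widetilde{\mathbf X}_m^{\rm T}f_{s_m}(\widetilde{\mathbf X})-\lambda_m\mathbf X_m^{\rm T}f_{s_m}(\mathbf X)\Big\},\tag{1}
$$
where $\Psi_m=(1-\lambda_m)\mathbf X_m^{\rm T}\mathbf X_m+\lambda_m(n/N)\widetilde{\mathbf X}_m^{\rm T}\widetilde{\mathbf X}_m$ is assumed invertible.

Put $\widehat\mu_m=\mathbf X_m\widehat\theta_m$ and $P_m=\mathbf X_m\Psi_m^{-1}\mathbf X_m^{\rm T}$. We allow the empty model, for which both are zero. For weights $w$ in the simplex, $\widehat\mu(w)$, $\widehat\theta(w)$ and $P(w)$ denote the weighted averages.

### 2.3 Weight Selection Criterion

For weights on $J\ge2$ items, let $\Omega(w)=\sum_jw_j\log(Jw_j)$, so that $0\le\Omega(w)\le\log J$.

**In-sample weights.** We minimize $C(w)+2\tau\Omega(w)$, where
$$
C(w)=\|\mathbf Y-\widehat\mu(w)\|^2+2\sigma^2\operatorname{tr}P(w).\tag{2}
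$$
The choice $\tau=0$ gives PUMA with known variance.

**Out-of-sample weights.** Take vectors $r_1,\dots,r_J$ in a Euclidean space, and write $r_w=\sum_jw_jr_j$ and $D=\min_w\|r_w\|$. Fix $\eta\in(0,1]$ and an integer $L\ge1$. If $D>0$, start from $x_0=0$ and, for $\ell=1,\dots,L$, compute
$$
\tau_\ell=\frac{4^{\ell-1}\eta D^2}{\log J},\qquad
w^{(\ell)}=\arg\min_w\Big\{\tfrac12\|x_{\ell-1}+r_w\|^2+\tau_\ell\Omega(w)\Big\},\qquad
x_\ell=x_{\ell-1}+r_{w^{(\ell)}}.\tag{3}
$$
Return $\bar w=L^{-1}\sum_\ell w^{(\ell)}$. If $D=0$, return the minimizer of $\Omega$ subject to $r_w=0$.

We apply this rule to a working model with covariates $Z\in\mathbb R^k$, design matrix $\mathbf Z$ and $\mathbb E(ZZ^{\rm T})=I_k$, when the covariate law is known. Set $f_0=0$ and $f_w=\sum_{s=0}^Sw_sf_s$. Let $r_s$ be the residual vector from regressing $\mathbf Y-f_s(\mathbf X)$ on $\mathbf Z$, so that $J=S+1$. Our estimator is
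$$
\widetilde\theta=\sum_{s=0}^S\bar w_s\,\mathbb E\{Zf_s(X)\}+(\mathbf Z^{\rm T}\mathbf Z)^{-1}\mathbf Z^{\rm T}\{\mathbf Y-f_{\bar w}(\mathbf X)\}.\tag{4}
$$
It averages least squares with the regression estimators of Angelopoulos et al. (2023a), so the fitted model remains linear in $Z$.

## 3 Theoretical Guarantees

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c$ and $C$ denote positive universal constants.

### 3.1 In-Sample Prediction

**Condition 1.** (i) The designs are fixed, $\mathbf X$ has rank $q$, and $\mathbf Y\sim\mathcal N(\mu,\sigma^2I_n)$ with known $\sigma^2>0$. (ii) One candidate is least squares on all $q$ covariates. (iii) $\max_m\|P_m\|\le K$ for some $K\ge1$.

Part (iii) follows from the eigenvalue condition of Xu, Yan and Zhang (2026).

We measure a perturbation by how far it moves the candidates:
$$
\delta(f,f')=\max_m\|\widehat\mu_m(f)-\widehat\mu_m(f')\|.
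$$
This quantity does not depend on $\mathbf Y$. An estimator of $\mu$ is **$\Lambda$-stable** if
$$
\mathbb E\|T(f)-T(f')\|^2\le\Lambda^2\delta(f,f')^2\quad\text{for all }\mu,f,f'.
$$
Every average with fixed weights is 1-stable. Define the oracle risk and the regret by
$$
\xi=\min_w\mathbb E\|\widehat\mu(w)-\mu\|^2,\qquad
\operatorname{Reg}(T)=\sup_{\mu,f}\big\{\mathbb E\|T(f)-\mu\|^2-\xi\big\}.
$$

**Theorem 1.** *Let $M\ge4$ and $\Lambda>0$.*

*(i) For all $n,N>q\ge1$, there are designs and $M$ candidates satisfying Condition 1 with $K=1$ for which every $\Lambda$-stable estimator has*
$$
\operatorname{Reg}(T)\ge c\,\sigma^2q\min\Big(1,\frac{\log M}{\Lambda^2}\Big).
$$

*(ii) Under Condition 1, use the weights from (2) with $\tau=4\sigma^2q/\Lambda^2$ if $\Lambda^2\ge4\log M$, and use least squares otherwise. This estimator is $\Lambda$-stable, and*
$$
\operatorname{Reg}(T)\le8\sigma^2q\min\Big(1,\frac{\log M}{\Lambda^2}\Big)+13K\sigma^2\sqrt{Mq}.
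$$
*PUMA has regret at most $13K\sigma^2\sqrt{Mq}$.*

The instances used in part (i) have $\xi\le\sigma^2q$. Bounded amplification therefore keeps the worst-case risk ratio away from one. Combining the two parts, the amplification of PUMA on these designs is at least $c(q/M)^{1/4}\sqrt{\log M}$ once $q\ge CM$.

The hard pseudo-labels in Theorem 1 depend on the design, as a conditional analysis permits. We next consider random covariates and algorithms fixed before sampling.

### 3.2 Out-of-Sample Prediction

**Condition 2.** (i) The observations are i.i.d., with $X\sim\mathcal N(0,I_q)$ and $Y=X^{\rm T}\beta+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. (ii) The algorithms are $f_s(x)=x^{\rm T}\gamma_s$. (iii) The covariate law is known, so the unlabeled averages in (1) are replaced by expectations. (iv) All candidates use $Z$, the first $k$ covariates. They pair every algorithm with every value in a finite tuning grid in $[0,1]$ that contains 1.

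An *instance* is a choice of $q\ge k$, $\sigma\ge0$, $\beta$ and $\gamma_1,\dots,\gamma_S$. Part (iii) is the limit $N=\infty$, also used by Mani et al. (2025).

Let $\theta$ consist of the first $k$ entries of $\beta$. The out-of-sample risk of $Z_{\rm new}^{\rm T}T$ for the regression mean is the approximation error $\|\beta\|^2-\|\theta\|^2$ plus the *excess risk* $\mathbb E\|T-\theta\|^2$.

Theorem 2 of Xu, Yan and Zhang (2026) compares the sum of these two terms. For a fixed instance with positive approximation error, least squares is already asymptotically optimal in that sense. The pseudo-labels act on the excess risk, so we use the oracle
$$
\xi_{\rm out}=\min_w\mathbb E\|\widehat\theta(w)-\theta\|^2.
$$

The candidate with $\lambda=1$ and algorithm $s$ has error $n^{-1}\sum_iZ_i\{Y_i-f_s(X_i)\}$ minus its expectation. By the Gaussian fourth-moment formula, its excess risk is
$$
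\frac1n\Big\{k\sigma^2+k\|\beta-\gamma_s\|^2+\|(\beta-\gamma_s)_{1:k}\|^2\Big\}.\tag{5}
$$

We call an estimator of $\theta$ **$\Lambda$-stable** if, for every instance and every other linear library $f'$,
$$
\mathbb E\|T(f)-T(f')\|^2\le\Lambda^2\,\frac kn\,\max_s\mathbb E\{f_s(X)-f_s'(X)\}^2.\tag{6}
$$
The calculation behind (5) shows that each candidate with $\lambda=1$ is $\sqrt2$-stable, which explains the normalization.

We call $T$ **exact** if $T=\theta$ almost surely whenever some algorithm satisfies $f_s(X)=Y$ almost surely.

Let $\mathcal R_n(\Lambda)$ be the infimum of all $\rho$ for which some $\Lambda$-stable estimator satisfies $\mathbb E\|T-\theta\|^2\le\rho\,\xi_{\rm out}$ on every instance. It is infinite if no such $\rho$ exists. Put
$$
\Lambda_S=\frac{\sqrt{\log S}}{\log\log S},\qquad \zeta=\frac{\sqrt{\log S}}{\Lambda}.
$$

**Theorem 2.** *Assume Condition 2, and fix $k\ge1$ and $S\ge16$.*

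*(i) If $\Lambda\le\Lambda_S/2000$ and $n\ge k\log S$, no $\Lambda$-stable estimator is exact. In particular, $\mathcal R_n(\Lambda)=\infty$.*

*(ii) For every $\Lambda>0$,*
$$
\liminf_{n\to\infty}\mathcal R_n(\Lambda)\ge\exp\{c\min(\zeta,\zeta^2)\}.
$$
*Both conclusions remain true if the oracle is restricted to a single algorithm with $\lambda=1$.*

**Theorem 3.** *Assume Condition 2, and fix $k\ge1$, $S\ge16$ and $\Lambda\ge100\Lambda_S$. In (3), take $(L,\eta)=(1,64\zeta^2)$ if $\zeta\le1/8$, and $(L,\eta)=(\lceil8\zeta\rceil,1)$ otherwise. For all sufficiently large $n$, the estimator (4) is exact and $\Lambda$-stable. It attains the bound*
$$
\limsup_{n\to\infty}\mathcal R_n(\Lambda)\le\exp\{C\min(\zeta,\zeta^2)\}.
$$

Theorems 2 and 3 give the following large-sample picture.

| Amplification | Best worst-case ratio to the oracle |
|---|---|
| $\Lambda\le\Lambda_S/2000$ | $\infty$ |
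| $100\Lambda_S\le\Lambda\le100\sqrt{\log S}$ | $\exp\{\Theta(\sqrt{\log S}/\Lambda)\}$ |
| $\Lambda\ge100\sqrt{\log S}$ | $1+\Theta(\Lambda^{-2}\log S)$ |

In particular, for $0<\varepsilon\le1$, the amplification needed for a ratio of $1+\varepsilon$ has order $\sqrt{(\log S)/\varepsilon}$. Relaxing the goal from a ratio of 2 to any finite ratio saves a factor of order $\log\log S$, and no more.

## 4 Discussion

In the settings studied here, the optimality of prediction-powered averaging cannot be supplemented by bounded sensitivity to the pseudo-labels. The obstruction applies to every estimator, and it persists when the goal is only to exploit one perfect algorithm in a large library.

The results are worst-case statements, and the constants have not been optimized. The $\log\log S$ factor describes the mathematical boundary and is not expected to matter for small libraries. Theorem 2 uses noiseless outcomes and a dimension $q$ much larger than $n$, so the labels alone cannot reveal the regression function. Theorem 3 lets $n$ grow with $k$ and $S$ fixed.

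Out-of-sample upper bounds with several working models, a finite unlabeled sample or non-Gaussian data remain open. It would also be useful to learn how closely actual updates of ML algorithms resemble the unfavorable perturbations constructed here.

## Supplementary Material

### A. Two Hard Families

An *$(a,b)$-family of size $S$* consists of a Euclidean space $H$, a unit vector $e\in H$, a random element $t$, and bounded maps $\nu(t),r_1(t),\dots,r_S(t)\in H$ with the following properties.

- **(F1)** $\langle\nu(t),e\rangle=\langle\nu(t),r_s(t)\rangle=1$ for all $s$ and $t$.
- **(F2)** $\mathbb E\min_s\|r_s(t)\|^2\le a$.
- **(F3)** If an $H$-valued map satisfies $\|G(t)-G(t')\|\le\Lambda\max_s\|r_s(t)-r_s(t')\|$ for all $t,t'$, then $\mathbb E\langle\nu(t)-e,G(t)\rangle\le b\Lambda$.

Repeating a vector increases the size without changing $a$ or $b$. Later, $e$ will represent the outcome and $r_s$ the error of algorithm $s$.

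**Lemma 1.** *Let $d\ge1$, $\alpha>0$ and $u=\alpha^2d$. There is a family of size $2^d$ with $a=1/(1+u)$ and $b=\alpha u/(1+u)$. In this family, every difference $r_s(t)-r_s(t')$ is a multiple of $e$.*

*Proof.* Let $H=\mathbb R\oplus\mathbb R^d$ and $e=(1,0)$, and let $t$ be uniform on $\{\pm1\}^d$. For $v\in\{\pm1\}^d$, set
$$
\nu(t)=(1,\alpha t),\qquad r_v(t)=\Big(1-\frac{\alpha^2\langle t,v\rangle}{1+u},\ \frac{\alpha v}{1+u}\Big).
$$
Property (F1) is immediate. Also $r_t(t)=\nu(t)/(1+u)$ has squared norm $1/(1+u)$, which gives (F2).

Flipping $t_j$ moves each $r_v$ by $2\alpha^2/(1+u)$. Hence $\mathbb E(t_jG_j)\le\Lambda\alpha^2/(1+u)$, where $G_j$ is the $j$th coordinate of $G$ in $\mathbb R^d$. Multiplying by $\alpha$ and summing over $j$ gives (F3). ∎

**Lemma 2.** *For integers $L\ge1$ and $B\ge12L$, there is a family of size $2^{BL}$ with $a=150\cdot4^{-L}$ and $b=224\sqrt{L/B}$.*

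*Proof.* Let $H=\mathbb R\oplus(\mathbb R^B)^L$ and $e=(1,0,\dots,0)$. Let $t=(t_1,\dots,t_L)$ be uniform on $[-1,1]^{BL}$, and set
$$
\nu(t)=\big(1,\ 2t_1/\sqrt B,\ \dots,\ 2^Lt_L/\sqrt B\big).
$$

*Construction.* Fix $v=(v_1,\dots,v_L)\in\{\pm1\}^{BL}$ and put $c_\ell=\langle t_\ell,v_\ell\rangle/B$. Let $z_0=e$. For $\ell\ge1$, let $z_\ell$ be supported on block $\ell$, where it equals
$$
\frac{2^{-\ell}v_\ell}{\sqrt B\,\max(c_\ell,1/8)}.
$$
Then $\|z_\ell\|\le8\cdot2^{-\ell}$, and $\langle\nu,z_\ell\rangle=1$ whenever $c_\ell\ge1/8$.

Let $\phi$ equal 1 on $(-\infty,1/8]$, equal 0 on $[1/4,\infty)$, and be linear in between. Define
$$
y=\max\Big\{2^{-L},\ \max_{1\le\ell\le L}2^{1-\ell}\phi(c_\ell)\Big\}\in[2^{-L},1].
$$
Let $h_0,\dots,h_L$ be the piecewise linear functions on $[2^{-L},1]$ with knots $2^{-j}$ and values $h_\ell(2^{-j})=\mathbb I(\ell=j)$. Set
$$
r_v(t)=\sum_{\ell=0}^Lh_\ell(y)z_\ell .
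$$
Thus the error of algorithm $v$ is small when $v$ agrees with $t$ on a long initial run of blocks.

*Verification of (F1).* If $\ell\ge1$ and $h_\ell(y)>0$, then $y<2^{1-\ell}$. This forces $\phi(c_\ell)<1$, so $c_\ell>1/8$. Since $\sum_\ell h_\ell=1$, we get $\langle\nu,r_v\rangle=1$.

*Verification of (F2).* We have $\|r_v\|\le8\sum_\ell h_\ell(y)2^{-\ell}=8y$. For $v=\operatorname{sign}(t)$, each $c_\ell$ is an average of $B$ independent uniform variables on $[0,1]$. Hoeffding's inequality gives $\mathbb P(c_\ell<1/4)\le e^{-B/8}\le4^{-L}$. Therefore
$$
\mathbb E\min_v\|r_v\|^2\le64\Big(4^{-L}+4^{-L}\sum_{\ell\ge1}4^{1-\ell}\Big)\le150\cdot4^{-L}.
$$

*Verification of (F3).* For two points $t,t'$, let $\Delta=B^{-1}\max_\ell2^{-\ell}\|t_\ell-t'_\ell\|_1$. Then $2^{-\ell}|c_\ell-c_\ell'|\le\Delta$, which gives $\|z_\ell-z_\ell'\|\le64\Delta$ and $|y-y'|\le16\Delta$. With the $z_\ell$ held fixed, the slope of $r_v$ in $y$ is at most $\max_\ell2^\ell\|z_\ell-z_{\ell-1}\|\le24$. Hence
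$$
\max_v\|r_v(t)-r_v(t')\|\le(64+24\cdot16)\Delta=448\Delta .
$$

A map $G$ as in (F3) is therefore Lipschitz on the cube, and so differentiable almost everywhere. Fix a point of differentiability, an index $i\le B$ and signs $\varsigma_1,\dots,\varsigma_L$. Differentiate in the direction whose $(\ell,i)$ entry is $\varsigma_\ell2^\ell$ for each $\ell$ and whose other entries vanish. This gives
$$
\Big\|\sum_\ell\varsigma_\ell2^\ell\frac{\partial G}{\partial t_{\ell i}}\Big\|\le\frac{448\Lambda}B.
$$
Average the square over the signs and apply the Cauchy–Schwarz inequality to obtain
$$
\sum_\ell2^\ell\Big|\frac{\partial G_{\ell i}}{\partial t_{\ell i}}\Big|
\le\sqrt L\,\Big(\sum_\ell4^\ell\Big\|\frac{\partial G}{\partial t_{\ell i}}\Big\|^2\Big)^{1/2}\le\frac{448\Lambda\sqrt L}B.
$$
Integration by parts gives $\mathbb E(t_{\ell i}G_{\ell i})=\frac12\mathbb E\{(1-t_{\ell i}^2)\,\partial G_{\ell i}/\partial t_{\ell i}\}$. Consequently,
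$$
\mathbb E\langle\nu-e,G\rangle=\frac1{\sqrt B}\sum_{i=1}^B\sum_{\ell=1}^L2^\ell\,\mathbb E(t_{\ell i}G_{\ell i})\le224\Lambda\sqrt{L/B}.\qquad∎
$$

### B. Sensitivity of Entropy-Penalized Fits

**Lemma 3.** *Fix $\pi\in\mathbb R^J$. Given $x^-,r_1,\dots,r_J$ and $\tau>0$, let $w$ minimize*
$$
\tfrac12\|x^-+r_w\|^2+\tau\{\langle\pi,w\rangle+\Omega(w)\},
$$
*and put $x=x^-+r_w$. Then $x$ is a smooth function of $(x^-,r,\tau)$. For any directional derivative with $\max_j\|\dot r_j\|\le\delta$ and $\kappa=\dot\tau/\tau$,*
$$
\|\dot x-\kappa x\|^2\le\big(\|\dot x^--\kappa x^-\|+\delta+|\kappa|\,\|x-x^-\|\big)^2+\frac{\delta^2\|x\|^2}{2\tau}.\tag{7}
$$
*In particular, $x$ is 1-Lipschitz in $x^-$.*

*Proof.* The entropy term places the minimizer in the relative interior of the simplex and makes the Hessian positive definite. Smoothness follows from the implicit function theorem.

The first-order condition is $w_j\propto\exp(-\pi_j-\langle x,r_j\rangle/\tau)$. Put $u=\dot x-\kappa x$. Differentiating, and taking moments with the index $j$ distributed according to $w$, we find
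$$
\Big\langle u,\sum_j\dot w_jr_j\Big\rangle
=-\frac1\tau\operatorname{Cov}\big(\langle u,r_j\rangle,\ \langle u,r_j\rangle+\langle x,\dot r_j\rangle\big)
\le\frac{\operatorname{Var}\langle x,\dot r_j\rangle}{4\tau}\le\frac{\delta^2\|x\|^2}{4\tau}.
$$
Moreover,
$$
u=(\dot x^--\kappa x^-)+\sum_jw_j\dot r_j-\kappa(x-x^-)+\sum_j\dot w_jr_j.
$$
Let $A$ be the quantity in parentheses in (7). Taking the inner product with $u$ gives $\|u\|^2\le A\|u\|+\delta^2\|x\|^2/(4\tau)$. The inequality $A\|u\|\le(A^2+\|u\|^2)/2$ now yields (7). The last claim is the case $\delta=\kappa=0$. ∎

**Lemma 4.** *The output $r_{\bar w}$ of (3) satisfies $\|r_{\bar w}\|^2\le\rho_0D^2$, where $\rho_0=1+2\eta$ if $L=1$ and $\rho_0=4^{L+1}$ otherwise. As a function of $(r_1,\dots,r_J)$, with distance $\max_j\|r_j-r_j'\|$, it is Lipschitz with constant*
$$
\Lambda_0=1+2^{L+4}+L^{-1}\sqrt{8(\log J)/\eta}.
$$

*Proof.* Suppose first that $D>0$.

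*Size of the output.* Let $D_\ell$ be the norm of the output of step $\ell$ when $x_{\ell-1}$ is replaced by zero. Comparison with a minimizer of $\|r_w\|$ gives
$$
D_\ell^2\le D^2+2\tau_\ell\log J=(1+2\eta4^{\ell-1})D^2\le4^\ell D^2.
$$
Lemma 3 gives $\|x_\ell\|\le\|x_{\ell-1}\|+D_\ell$, so $\|x_\ell\|\le2^{\ell+1}D$. Since $r_{\bar w}=x_L/L$ and $\|x_1\|=D_1$, the first claim follows.

*All levels share one entropy budget.* Let $\Phi(\tau)=\min_w\{\|r_w\|^2/(2\tau)+\Omega(w)\}\ge0$. Inserting the minimizer for $\tau_\ell$ into the problem for $4\tau_\ell$ gives
$$
\Phi(\tau_\ell)-\Phi(4\tau_\ell)\ge\frac{3D_\ell^2}{8\tau_\ell}.
$$
Also $\Phi(\tau_1)\le3(\log J)/(2\eta)$. Telescoping yields $\sum_\ell D_\ell^2/\tau_\ell\le4(\log J)/\eta$.

The numbers $y_\ell=\|x_\ell\|/\sqrt{\tau_\ell}$, with $y_0=0$, satisfy $y_\ell\le y_{\ell-1}/2+D_\ell/\sqrt{\tau_\ell}$. The triangle inequality in $\mathbb R^L$ then gives
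$$
\sum_{\ell=1}^L\frac{\|x_\ell\|^2}{\tau_\ell}\le\frac{16\log J}\eta.\tag{8}
$$

*Sensitivity.* Move along a line segment with $\max_j\|\dot r_j\|\le\delta$. The function $D$ is 1-Lipschitz. Where $D>0$, each $x_\ell$ is therefore locally Lipschitz. Almost everywhere, (7) applies at all levels with a common $\kappa$ satisfying $|\kappa|\le2\delta/D$.

Induction on $\ell$, using $(A+\sqrt V)^2+V'\le(A+\sqrt{V+V'})^2$ for nonnegative $A,V,V'$, gives
$$
\|\dot x_L-\kappa x_L\|\le L\delta+|\kappa|\sum_\ell\|x_\ell-x_{\ell-1}\|+\delta\Big(\sum_\ell\frac{\|x_\ell\|^2}{2\tau_\ell}\Big)^{1/2}.
$$
We have $\|x_L\|+\sum_\ell\|x_\ell-x_{\ell-1}\|\le2\sum_\ell\|x_\ell\|\le2^{L+3}D$. Together with (8), this gives $\|\dot x_L\|/L\le\Lambda_0\delta$.

Finally, the output vanishes where $D=0$, and it is continuous there by the first claim. If the segment meets this set, apply the derivative bound before its first meeting and after its last. ∎

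### C. Proof of Theorem 1

**Part (i).** By scaling, take $\sigma=1$. Choose designs with $\mathbf X^{\rm T}\mathbf X=nI_q$ and $\widetilde{\mathbf X}^{\rm T}\widetilde{\mathbf X}=NI_q$ that have no row in common. The candidates are the empty model, least squares, and the full model with $\lambda=1$ for each of $S=M-2$ algorithms.

Let $f_s$ vanish on the labeled points and equal $x^{\rm T}\gamma_s$ elsewhere. By (1), its candidate fit is the least squares fit plus the offset $\mathbf X\gamma_s$. This offset can be any vector in the column space of $\mathbf X$.

Take $\mu$ in this column space and identify the space with $\mathbb R^q$. Projecting $T$ onto it increases neither risk nor amplification. The remaining component of $\mathbf Y$ is independent noise. We may thus write $\mathbf Y=\mu+\epsilon$ with $\epsilon\sim\mathcal N(0,I_q)$, allowing $T$ to depend on that extra noise. We may also assume that $T$ has finite regret.

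Use Lemma 1 with $d=\lfloor\log_2S\rfloor$ and $\alpha=\min\{1/(12\Lambda),d^{-1/2}\}$, so that $u\le1$. Let $W$ be a $q\times(d+1)$ standard Gaussian matrix independent of $\epsilon$. Set $\mu=We$, and let the offset of algorithm $v$ be $(1+u)W\{e-r_v(t)\}$. Write $T_t$ for the resulting estimate.

*The oracle.* Put weight $1/(2+u)$ on algorithm $v=t$ and the rest on the empty model. The error is $\{\epsilon-(1+u)Wr_t(t)\}/(2+u)$. Hence
$$
\frac{\mathbb E\xi}q\le\frac1{2+u}\le\frac12-\frac u6.\tag{9}
$$

*A stable estimator.* For fixed $t$, define
$$
G(t)=q^{-1}\mathbb E\{W^{\rm T}(\mu-T_t)\},\qquad g(t)=q^{-1}\mathbb E\{\epsilon^{\rm T}(T_t-\mu)\}.
$$
After division by $\sqrt q$, the columns of $W$ and the vector $\epsilon$ are orthonormal random vectors. Bessel's inequality gives
$$
q^{-1}\mathbb E\|T_t-\mu\|^2\ge\|G(t)\|^2+g(t)^2.
$$
The libraries at $t$ and $t'$ are at distance $\delta=(1+u)\|We\|\max_v\|r_v(t)-r_v(t')\|$. By Bessel's inequality and stability, $G$ satisfies the hypothesis of (F3) with constant $(1+u)\Lambda$.

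By (F1), the centered Gaussian vector $W\nu(t)-\epsilon$ is uncorrelated with $\mathbf Y$ and with all offsets. It is therefore independent of $T_t$, which gives $\langle\nu(t),G(t)\rangle+g(t)=1$.

Averaging over $t$ and using (F3), we obtain $\mathbb E\{\langle e,G\rangle+g\}\ge1-\Lambda\alpha u\ge1-u/12$. Thus
$$
q^{-1}\mathbb E\|T_t-\mu\|^2\ge\tfrac12(1-u/12)^2\ge\tfrac12-u/12.
$$
Subtracting (9) gives $\operatorname{Reg}(T)\ge qu/12$. Since $u=\min\{1,d/(144\Lambda^2)\}$ and $d\ge c\log M$, part (i) follows.

**Part (ii).** Let $P$ be the projection onto the column space of $\mathbf X$. Least squares ignores the library and has regret at most $\sigma^2q$. This settles the case $\Lambda^2<4\log M$.

*Stability.* Otherwise, $\tau\log M\le\sigma^2q$. Up to a constant and a factor of two, the criterion is that of Lemma 3 with $x^-=0$, $r_m=\widehat\mu_m-P\mathbf Y$ and $\pi_m=\sigma^2\operatorname{tr}P_m/\tau$. Let $\widehat w$ be its minimizer. Comparison with the least squares candidate gives, for every library,
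$$
\|\widehat\mu(\widehat w)-P\mathbf Y\|^2\le2\sigma^2q+2\tau\log M\le4\sigma^2q.\tag{10}
$$
Along the segment between two libraries, (7) with $\kappa=0$ gives $\|\dot x\|^2\le(1+\Lambda^2/2)\delta^2\le\Lambda^2\delta^2$. Stability therefore holds for every value of $\mathbf Y$.

*Regret.* Let $w^*$ attain $\xi$. Put $\epsilon=\mathbf Y-\mu$, $\bar\mu(w)=\sum_mw_m\mathbb E\widehat\mu_m$ and $Q_m=\epsilon^{\rm T}P_m\epsilon-\sigma^2\operatorname{tr}P_m$. Expanding the inequality $C(\widehat w)\le C(w^*)+2\tau\log M$ yields
$$
\mathbb E\|\widehat\mu(\widehat w)-\mu\|^2-\xi\le2\tau\log M+2\,\mathbb E\langle\epsilon,\bar\mu(\widehat w)-\bar\mu(w^*)\rangle+2\,\mathbb E\max_m|Q_m|.
$$
Since $\mathbb EQ_m^2\le2\sigma^4K^2q$, the last term is at most $3K\sigma^2\sqrt{Mq}$.

For the middle term, write
$$
\bar\mu(\widehat w)-\bar\mu(w^*)=\{\widehat\mu(\widehat w)-P\mathbf Y\}+\{P-P(\widehat w)\}\epsilon+\{P\mu-\bar\mu(w^*)\}.
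$$
The first summand has norm at most $2\sigma\sqrt q$ by (10). The second has norm at most $(1+K)\|P\epsilon\|$. The third has norm at most $\sigma\sqrt q$, because the oracle is no worse than least squares.

The sum therefore has root mean square at most $5K\sigma\sqrt q$. It lies in the fixed span of the $M$ vectors $\mathbb E\widehat\mu_m$. Projecting $\epsilon$ onto that span and applying the Cauchy–Schwarz inequality bounds the middle term by $10K\sigma^2\sqrt{Mq}$.

This proves the regret bound. The same argument applies with $\tau=0$ and gives the bound for PUMA. ∎

### D. Proof of Theorem 2

**Lemma 5.** *Suppose that $T$ satisfies (6). Suppose also that, on every instance with $\sigma=0$, its excess risk is at most $\rho$ times the minimum over $s$ of (5). Then, for every $(a,b)$-family of size $S$ and every $\omega>0$,*
$$
1-b\Lambda\le\sqrt{\rho\{a+(k+1)\omega^2\}}\,\Big(1+\frac1{\omega\sqrt n}\Big).\tag{11}
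$$

*Proof.* Take $q=k+p$ with $p>n+1$, and write $\mathbf X=(\mathbf Z,\mathbf V)$. Independently of $\mathbf X$ and of each other, draw $\theta\sim\mathcal N(0,\omega^2I_k)$ and a $p\times\dim H$ matrix $U$ with i.i.d. $\mathcal N(0,1/p)$ entries. Set
$$
\sigma=0,\qquad\beta=(\theta,\ Ue),\qquad\gamma_s(t)=\big(0,\ U\{e-r_s(t)\}\big).
$$
The labeled data do not depend on $t$. Write $T_t$ for the estimate. Since $\beta-\gamma_s=(\theta,Ur_s)$, averaging (5) over $(\theta,U)$ gives, for fixed $t$,
$$
\mathbb E\|T_t-\theta\|^2\le\frac knA(t)^2,\qquad A(t)^2=\rho\Big\{\min_s\|r_s(t)\|^2+(k+1)\omega^2\Big\}.\tag{12}
$$

*A Lipschitz map extracted from the estimator.* Put
$$
\Gamma=\mathbf V\mathbf V^{\rm T}/p,\qquad Q=(\mathbf VU)^{\rm T}\Gamma^{-1}\mathbf Z,\qquad G(t)=k^{-1}\mathbb E(QT_t)\in H.
$$
For a unit vector $h\in H$, the conditional law of $\mathbf VUh$ given $\mathbf X$ is $\mathcal N(0,\Gamma)$. The formula for the mean of an inverse Wishart matrix gives
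$$
\mathbb E\|Q^{\rm T}h\|^2=k\,\mathbb E\operatorname{tr}\Gamma^{-1}=kn\,c_p^2,\qquad c_p^2=\frac p{p-n-1}.
$$
Also $\mathbb E(Q\theta)=0$. The Cauchy–Schwarz inequality, combined with (12) and (6), now gives
$$
\|G(t)\|\le c_pA(t),\qquad\|G(t)-G(t')\|\le c_p'\Lambda\max_s\|r_s(t)-r_s(t')\|,\tag{13}
$$
where $c_p'=c_p(\mathbb E\|U\|^2)^{1/2}$. Both $c_p$ and $c_p'$ tend to one as $p\to\infty$, because $U^{\rm T}U\to I$ in mean.

*A constraint on this map.* Given $\mathbf X$, consider the centered Gaussian vector $Q^{\rm T}\nu(t)-\theta/\omega^2$. Its covariance with $\mathbf Y=\mathbf Z\theta+\mathbf VUe$ is
$$
\langle\nu,e\rangle\mathbf Z^{\rm T}-\mathbf Z^{\rm T}=0.
$$
Its covariance with each $\gamma_s(t)$ is also zero, since $\langle\nu,e-r_s\rangle=0$. All these vectors are jointly Gaussian given $\mathbf X$, so the first is conditionally independent of $T_t$. Hence
$$
\langle\nu(t),G(t)\rangle=\frac{\mathbb E\langle\theta,T_t\rangle}{k\omega^2}=1+\frac{\mathbb E\langle\theta,T_t-\theta\rangle}{k\omega^2}\ge1-\frac{A(t)}{\omega\sqrt n}.
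$$

Average over $t$, split $\nu=e+(\nu-e)$, and use (13) and (F3):
$$
1-\frac{\mathbb EA}{\omega\sqrt n}\le c_p\,\mathbb EA+c_p'b\Lambda.
$$
By (F2), $(\mathbb EA)^2\le\rho\{a+(k+1)\omega^2\}$. Letting $p\to\infty$ proves (11). ∎

We now prove the theorem. The oracle risk is at most the minimum of (5), so Lemma 5 applies to any $\Lambda$-stable estimator with risk ratio $\rho$. A finite ratio also implies exactness.

Moreover, **an exact $\Lambda$-stable estimator satisfies the hypothesis of Lemma 5 with $\rho=\Lambda^2$.** To see this, take $\sigma=0$ and replace $\gamma_s$ by $\beta$. The estimate for the modified library equals $\theta$, so (6) gives $\mathbb E\|T-\theta\|^2\le\Lambda^2(k/n)\|\beta-\gamma_s\|^2$.

Let $d=\lfloor\log_2S\rfloor$. Since $S\ge16$, we have $d\ge\log S$ and $\log\log S\ge1$.

*Small amplification.* The constant choice $\nu=r_s=e$ is a $(1,0)$-family. With $\omega=n^{-1/2}$ and $n\ge k\log S\ge k+1$, inequality (11) shows that exactness requires $1\le2\sqrt2\,\Lambda$. This proves both parts when $\Lambda<1/3$. Assume from now on that $\Lambda\ge1/3$.

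*The multiscale bound.* Set $L=\lfloor\sqrt d/(1000\Lambda)\rfloor$, so that $L\ge\zeta/1000-1$. If $L\ge1$, put $B=\lfloor d/L\rfloor$. Then $B\ge d/(2L)\ge12L$ and $2^{BL}\le S$. The family of Lemma 2 has
$$
b\Lambda\le224\sqrt2\,\Lambda L/\sqrt d\le1/2.
$$
Inequality (11) with $\omega=n^{-1/2}$ therefore gives
$$
1\le16\rho\Big(150\cdot4^{-L}+\frac{k+1}n\Big).\tag{14}
$$

*Part (i).* Here $\zeta\ge2000\log\log S$, so $L\ge\log\log S\ge1$ and $4^{-L}\le1/\log S$. Also $(k+1)/n\le2/\log S$. For an exact estimator we may take $\rho=\Lambda^2\le(\log S)/2000^2$. The right side of (14) is then at most $16\cdot152/2000^2<1$, a contradiction.

*Part (ii).* When $L\ge1$, (14) gives $\liminf_n\mathcal R_n(\Lambda)\ge4^L/2400$. This is at least $e^{c\zeta}$ once $\zeta$ exceeds a universal constant $\zeta_0$.

For $\zeta\le\zeta_0$, use Lemma 1 with $\alpha=\min\{1/(4\Lambda),d^{-1/2}\}$, and take $\omega=n^{-1/4}$ in (11). We obtain
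$$
\liminf_n\mathcal R_n(\Lambda)\ge(1+u)\Big(1-\frac{\Lambda\alpha u}{1+u}\Big)^2\ge1+\frac u2,\qquad u\ge\min(1,\zeta^2/16).
$$
On the range $\zeta\le\zeta_0$, this is at least $e^{c\zeta^2}$.

The argument used the oracle only through (5), which proves the final assertion of the theorem. ∎

### E. Proof of Theorem 3

For $s=0,\dots,S$, let $F_s$ be the component of $Y-f_s(X)$ that is orthogonal to $Z$ in $L^2$. These variables are jointly Gaussian and independent of $Z$. Write $F_w=\sum_sw_sF_s$, let $\|F_w\|_2$ be its population norm with $w$ held fixed, and put $D_*=\min_w\|F_w\|_2$. All $o(1)$ terms below depend only on $n$, $k$ and $S$.

*Step 1: a lower bound on the oracle risk.* The component of $Y-\lambda_mf_{s_m}(X)$ orthogonal to $Z$ is $F^{(m)}=(1-\lambda_m)F_0+\lambda_mF_{s_m}$. Let $\psi_1,\dots,\psi_k$ be the eigenvalues of $\mathbf Z^{\rm T}\mathbf Z/n$. By (1), the conditional variance of $\widehat\theta(w)$ given $\mathbf Z$, along the $j$th eigenvector, is
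$$
\frac{\psi_j}n\Big\|\sum_m\frac{w_mF^{(m)}}{(1-\lambda_m)\psi_j+\lambda_m}\Big\|_2^2.
$$
The sum is a nonnegative combination of $F_0,\dots,F_S$ with total weight at least $\min(1,1/\psi_j)$. Hence, by bounded convergence,
$$
\xi_{\rm out}\ge\frac{D_*^2}n\,\mathbb E\sum_j\min(\psi_j,1/\psi_j)=\{1-o(1)\}\frac{kD_*^2}n.\tag{15}
$$

*Step 2: risk and stability.* Given two libraries, let $\mathcal F$ be the span of all the variables $F_s$ and $F_s'$. Its dimension is at most $2S+1$. If it is zero, both estimates equal $\theta$ and there is nothing to prove.

Otherwise, the sample values of an orthonormal basis of $\mathcal F$ form a standard Gaussian matrix $\mathbf F$ independent of $\mathbf Z$. Let $P_Z$ project onto the columns of $\mathbf Z$, and let $\chi$ be the ratio of the largest to the smallest singular value of $(I-P_Z)\mathbf F$.

These singular values are distributed as those of a standard Gaussian matrix with $n-k$ rows, independently of $\mathbf Z$. We claim that $\mathbb E\chi^2\to1$. Indeed, $\chi\to1$ in probability. Also $\chi^2\le\operatorname{tr}(A)\operatorname{tr}(A^{-1})$ for the associated normalized Wishart matrix $A$, and this product is bounded in $L^2$ for large $n$.

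The vectors $r_s$ used in (3) are the images under $(I-P_Z)\mathbf F$ of the coordinate vectors of the $F_s$. Lemma 4 therefore gives
$$
\|F_{\bar w}\|_2^2\le\chi^2\rho_0D_*^2,\qquad
\|F_{\bar w}-F'_{\bar w'}\|_2\le\chi\Lambda_0\max_s\|F_s-F_s'\|_2\le\chi\Lambda_0\max_s\|\gamma_s-\gamma_s'\|.
$$

By (4), $\widetilde\theta-\theta$ equals $(\mathbf Z^{\rm T}\mathbf Z)^{-1}\mathbf Z^{\rm T}\mathbf F$ applied to the coordinate vector of $F_{\bar w}$. Given $\mathbf Z$, the matrix $\mathbf Z^{\rm T}\mathbf F$ is independent of $(I-P_Z)\mathbf F$, which determines both weight vectors. The conditional second moment of the error, given $\mathbf Z$ and $(I-P_Z)\mathbf F$, is thus
$$
\operatorname{tr}\{(\mathbf Z^{\rm T}\mathbf Z)^{-1}\}\,\|F_{\bar w}\|_2^2.
$$
The same identity holds for the difference of the two estimates, with $F_{\bar w}-F'_{\bar w'}$ in place of $F_{\bar w}$.

Since $\mathbb E\operatorname{tr}\{(\mathbf Z^{\rm T}\mathbf Z)^{-1}\}=k/(n-k-1)$, the estimator is $\{1+o(1)\}\Lambda_0$-stable. By (15), its excess risk is at most $\{1+o(1)\}\rho_0\,\xi_{\rm out}$ on every instance. In particular, it is exact for large $n$.

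*Step 3: the choice of parameters.* Since $\log J=\log(S+1)\le2\log S$,
$$
\Lambda_0\le1+2^{L+4}+\frac{4\zeta\Lambda}{L\sqrt\eta}\le1+2^{L+4}+\frac\Lambda2.
$$

If $\zeta\le1/8$, then $L=1$. Because $\Lambda\ge100\Lambda_S\ge100$, we get $\Lambda_0\le33+\Lambda/2<\Lambda$. In this case $\rho_0=1+128\zeta^2$.

If $\zeta>1/8$, the assumption on $\Lambda$ gives $\zeta\le(\log\log S)/100$. The elementary bound $\log y\le1.48\,y^{1/4}$, applied with $y=\log S$, then gives
$$
1+2^{L+4}\le1+32\cdot2^{8\zeta}\le33(\log S)^{1/4}\le49\Lambda_S<\Lambda/2.
$$
Again $\Lambda_0<\Lambda$. In this case $L\le16\zeta$, so $\rho_0\le16^{L}\le16^{16\zeta}$.

In both cases, the estimator is $\Lambda$-stable for all large $n$, and $\rho_0\le\exp\{C\min(\zeta,\zeta^2)\}$. ∎
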